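# Limits of Information Criteria for Composite Likelihood Model Selection in High-Dimensional Clustered Data

Claude

*Autonomous unpublished manuscript*

The composite likelihood Bayes information criterion is selection-consistent under an identifiability assumption with two parts. The standardized composite Kullback–Leibler distance must be large, and the variance used to standardize it must not be small. We show that the first part alone is not enough for any criterion that scores each model from the response and that model's own covariates. The setting is linear regression with normal margins, clusters of fixed size $m\ge4$, and within-cluster dependence that may vary with the covariates. At most $K$ of $P$ predictors are active, with $K$ fixed and $P$ at most polynomial in the sample size. For grouped predictors, every such criterion needs an unstandardized distance of about $mK\log P$ in the worst case, however large a multiple of $(K\log P)^{1/2}$ the standardized distance is. Under moment and nondegeneracy conditions, a simple penalty attains this bound up to a factor that tends to one as $m$ and that multiple grow. Under the same conditions, a rule based on score tests needs only the standardized distance. For ungrouped predictors the lower bound holds with $\lfloor K/2\rfloor$ in place of $K$.

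KEY WORDS: Consistency; Identifiability; Intransitivity; Lower bound; Pseudo-likelihood; Variable selection.

## 1. INTRODUCTION

Composite likelihood (Lindsay 1988) allows inference from a few low-dimensional margins while the rest of the joint distribution is left unspecified. The price is that the sensitivity and the variability of the score no longer agree. Standard errors and tests are corrected for this by sandwich formulas. For model selection, Varin and Vidoni (2005) made the correction through an effective number of parameters. Gao and Song (2010) used this number in a composite likelihood Bayes information criterion (CL-BIC), which carries the criterion of Chen and Chen (2008) over to dependent data.

The consistency of CL-BIC rests on two conditions on the composite log-likelihood ratio $\lambda_s$ of the true model against an under-fitting model $s$. With $n$ clusters, equations (6) and (7) of Gao and Song (2010) require

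$$
\min_s\frac{\mathrm E\lambda_s}{\{\log n\cdot\operatorname{var}\lambda_s\}^{1/2}}\to\infty
\qquad\text{and}\qquad
\liminf_{n\to\infty}\min_s\frac{\operatorname{var}\lambda_s}{\log n}>0. \tag{1}
$$

The first is a natural signal-to-noise requirement. The second excludes problems for having too little noise. Together they force the unstandardized distance $\mathrm E\lambda_s$ to be large, even when the models are easy to tell apart. One might expect a better sandwich correction to make the second condition unnecessary.

Later work does not settle this. Gao and Carroll (2017) treated grouped predictors and a growing true model under a lower bound on the unstandardized distance. Lv and Liu (2014) and Demirkaya, Feng, Basu, and Lv (2022) developed other sandwich penalties for misspecified models. Ng and Joe (2014) compared particular criteria under local alternatives. Necessary signal conditions are known for one particular procedure, best subset selection with independent errors (Guo, Zhu, and Fan 2020; Roy, Tewari, and Zhu 2023). We know of no result in this literature that separates information criteria, as a class, from other selection methods.

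We study clustered linear regression with normal margins and unspecified dependence, and have three aims: (1) to construct a distribution with a very large standardized distance on which every information criterion fails; (2) to determine how large the unstandardized distance must be for some criterion to succeed; and (3) to show that score tests do not have this limitation. The first aim is the main contribution. The lower bound places no restriction on the form of the criterion, which need not involve a likelihood or a penalty.

Some earlier ideas are related. Li and McCullagh (1994) studied quasi-scores that are not the gradient of any objective function. Dimitriadis, Fissler, and Ziegel (2020) showed that loss minimizers can be less efficient than solutions of estimating equations. Those results concern estimation of a parameter of fixed dimension. Cycles of comparisons are a classical obstruction to numerical scores, going back to Condorcet; Kleinberg and Raghu (2015) gave a version for scores assigned to random variables. Our task is to produce a cycle in which every comparison is indistinguishable from one that arises under a correctly specified marginal model.

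Section 2 defines the model and the class of criteria. Section 3 states the results, and Section 4 describes the construction. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. COMPOSITE LIKELIHOOD AND INFORMATION CRITERIA

### 2.1 Composite Likelihood

We observe $n$ independent copies $(X_i,Y_i)$ of a cluster $(X,Y)$ with $Y\in\mathbb R^m$. The $m\times qP$ matrix $X$ consists of $P$ predictors, each a block of $q$ columns. The case $q=1$ is ordinary variable selection. The case $q\ge2$ is grouped selection, as for factors or basis expansions. Throughout, $m$, $q$ and $K$ are fixed, $P\to\infty$, and $P=O(n^\kappa)$ for some $\kappa>0$.

A model is a set $s$ of at most $K$ predictors. The true parameter is $\theta_0$, and $T$ is the set of predictors on which it is nonzero. The under-fitting models form the set $S_-=\{s:s\not\supseteq T\}$. Up to a constant, the composite log-likelihood of the univariate normal margins is

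$$
\mathrm{cl}(\theta)=-\tfrac12\sum_{i=1}^n|Y_i-X_i\theta|^2,
$$

where $|\cdot|$ is the Euclidean norm. Let $\hat\theta_s$ and $\theta_{s,0}$ maximize $\mathrm{cl}$ and its expectation, respectively, over parameters supported on $s$.

Put $e=Y-X\theta_0$. For any set $s$ of predictors, let $\mathcal X_s$ be the space of random vectors $X\theta$ with $\theta$ supported on $s$. The sensitivity and variability matrices correspond to the norms

$$
\|x\|_H^2=\mathrm E|x|^2,\qquad \|x\|_V^2=\mathrm E(x'e)^2 .
$$

Define $\lambda_s=\mathrm{cl}(\theta_0)-\mathrm{cl}(\theta_{s,0})$ and $\delta_s=X(\theta_0-\theta_{s,0})$. The composite Kullback–Leibler (KL) distance and its standardized version are

$$
D_s=\mathrm E\lambda_s,\qquad Z_s=D_s/(\operatorname{var}\lambda_s)^{1/2}.
$$

### 2.2 Information Criteria

An *information criterion* assigns to each model $s$ a score $\mathrm{IC}(s)$ that is a measurable function of $s$, the responses $Y_1,\dots,Y_n$, and the columns of $X_1,\dots,X_n$ that belong to $s$. The function may depend on $n$, $P$, any known constants, and auxiliary randomization. The criterion *succeeds* when $\mathrm{IC}(T)<\mathrm{IC}(s)$ for every model $s\ne T$.

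This definition includes CL-BIC with estimated effective degrees of freedom, for any choice of component likelihoods and weights. It also includes the other sandwich criteria cited above, cross-validation, and Bayesian marginal likelihoods, provided that nuisance parameters are handled within each candidate model.

## 3. MODEL SELECTION CONSISTENCY

We use the following assumptions, with positive constants $a$, $b$ and $C$.

*Assumption 1.* For $j=1,\dots,m$, the conditional law of $e_j$ given $X$ is $\mathrm N(0,1)$, and $|T|\le K$.

*Assumption 2.* Every nonzero $x\in\mathcal X_s$ with $|s|\le 2K$ satisfies $\mathrm E\exp\{|x|^2/(C\|x\|_H^2)\}\le2$ and $\|x\|_V^2\ge\|x\|_H^2/C$.

*Assumption 3.* Every $s\in S_-$ satisfies $D_s\ge aK\log P$ and $Z_s^2\ge bK\log P$.

Let $\mathcal P_n(a,b,C)$ be the class of laws that satisfy all three. A procedure is *consistent* on this class if its probability of success tends to one uniformly over it.

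Assumption 1 says that the marginal model is correct, and it leaves the joint law of $e$ given $X$ free. Since $\operatorname{cov}(e\mid X)$ is a correlation matrix and $\mathrm E(e\mid X)=0$, it gives

$$
\|x\|_V^2\le m\|x\|_H^2,\qquad
D_s=\tfrac n2\|\delta_s\|_H^2,\qquad
\operatorname{var}\lambda_s=n\|\delta_s\|_V^2+\tfrac n4\operatorname{var}|\delta_s|^2. \tag{2}
$$

Two more quantities enter the lower bound. Put $k=K$ if $q\ge2$, and $k=\lfloor K/2\rfloor$ if $q=1$. With $d=\lfloor m/2\rfloor$, let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $S$ be independent and uniform on $\{-1,1\}^d$. Define

$$
\omega=S-(u'S)u,\qquad \Lambda_m=\frac{2(d-1)}{\mathrm E\|\omega\|_\infty^2}. \tag{3}
$$

For example, $\Lambda_4=4\pi/(\pi+2)\approx2.44$. In general $d^{-1/2}|\omega|\le\|\omega\|_\infty\le1+|u'S|\,\|u\|_\infty$ and $\mathrm E\sum_ju_j^4=3/(d+2)$. It follows that

$$
2(d-1)\big[1+\{3/(d+2)\}^{1/4}\big]^{-2}\le\Lambda_m\le m ,
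$$

so that $\Lambda_m/m\to1$ as $m\to\infty$. For a law $Q$, let $Q^\pi$ be the law obtained by relabeling the predictors with a permutation $\pi$.

**Theorem 1.** Let $m\ge4$, $k\ge1$ and $0<a<\Lambda_mk/K$, and let $b>0$ be arbitrary. There are a constant $C$ and, for all large $n$, laws $Q_n\in\mathcal P_n(a,b,C)$ such that

$$
\liminf_{n\to\infty}\ \inf_{\mathrm{IC}}\ \max_\pi\ \Pr\nolimits_{Q_n^\pi}\Big\{\min_{s\in S_-}\mathrm{IC}(s)\le\mathrm{IC}(T)\Big\}\ge\frac16,
$$

where the infimum is over all information criteria.

The criterion may be designed with full knowledge of $Q_n$; only the labels are hidden from it. If the criterion ignores labels, as CL-BIC does, the maximum over $\pi$ is unnecessary.

Next we give a corresponding upper bound. It uses a penalty of the type of Foster and George (1994), inflated by the cluster size.

**Theorem 2.** Let $b>2$ and $m<\gamma<a\{1-(2/b)^{1/2}\}$. For every $C$, the criterion

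$$
\mathrm{IC}(s)=-2\,\mathrm{cl}(\hat\theta_s)+2\gamma|s|\log P
$$

is consistent on $\mathcal P_n(a,b,C)$.

We now consider a rule that is not an information criterion. Put $\hat e_{s,i}=Y_i-X_i\hat\theta_s$ and

$$
W(s)=\max_{|s'|\le K}\ \sup_{x\in\mathcal X_{s\cup s'}}\frac{(\sum_ix_i'\hat e_{s,i})^2}{\sum_i(x_i'\hat e_{s,i})^2},
$$

with $0/0=0$. The inner supremum is a self-normalized score statistic for testing $s$ within $s\cup s'$. Robust score tests and selection by testing are both standard ideas (Rotnitzky and Jewell 1990; Andrews 1999).

**Theorem 3.** Let $\gamma>1$ and $b>(1+\gamma^{1/2})^2/2$. The rule that selects a smallest model with $W(s)\le2\gamma K\log P$ is consistent on $\mathcal P_n(a,b,C)$ for every $a>0$ and every $C$.

For $b>2$, let $a^*(b)$ be the infimum of those $a$ for which, for every $C$, some information criterion is consistent on $\mathcal P_n(a,b,C)$. By Theorem 3, the corresponding threshold for unrestricted selection rules is zero.

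**Corollary 1.** If $m\ge4$, $k\ge1$ and $b>2$, then

$$
\frac kK\,\Lambda_m\le a^*(b)\le\frac{m}{1-(2/b)^{1/2}} .
$$

In particular, for $q\ge2$, $a^*(b)/m\to1$ as $m\to\infty$ and $b\to\infty$.

In this limit, therefore, no sandwich correction improves the worst-case signal requirement of the crude penalty in Theorem 2. The next corollary expresses the gap in terms of sample size and answers the question raised by (1).

**Corollary 2.** Let $m\ge4$ and $k\ge1$, and take $\gamma=2$ in the testing rule. In each of the following cases there are laws $Q_n$ that satisfy Assumption 1 and the displayed conclusion of Theorem 1.

(a) For any prescribed $\phi\in(0,1)$, the testing rule is consistent on these laws when it uses only $\lceil\phi n\rceil$ clusters.

(b) If $P\asymp n^\kappa$, the laws satisfy the first condition in (1), and the testing rule is consistent on them.

## 4. A CYCLE OF SIX MODELS

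We construct one response and six models arranged in a cycle. Each model, together with its successor and many decoys, looks like a correctly specified problem in which that model is true and the successor under-fits. A consistent criterion would have to prefer each model to its successor, which is impossible.

We describe a single cluster. Random variables are independent unless a formula relates them. The constant $\sigma\in(0,1/2)$ will be chosen small, and $O(\cdot)$ terms may depend on it.

### 4.1 Two Directions and the Noise

Take $u$ and $\omega$ from (3), a second uniform sign vector $\tilde S$, and $g_0\sim\mathrm N_d(0,I)$. Define

$$
g^\circ=(d-1)^{1/2}u+\sigma g_0,\qquad w^\circ=\omega+\sigma\tilde S,\qquad c=\frac{\|w^\circ\|_\infty+\sigma}{(1-2\sigma^2)^{1/2}} .
$$

Form $g\in\mathbb R^m$ by stacking two copies of $g^\circ$, followed by a zero if $m$ is odd. Form $w$ from $w^\circ$ in the same way. Then $\mathrm E|g|^2=\mathrm E|w|^2=\nu$, where $\nu=2(d-1+\sigma^2d)$.

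Let $\xi\sim\mathrm N(0,1)$ and $N_0,N_1,N_2\sim\mathrm N_m(0,I)$. Put $\varepsilon^\perp_j=(1-2\sigma^2-w_j^2/c^2)^{1/2}N_{0j}$ for $j\le d$ and for $j>2d$. Put $\varepsilon^\perp_{j+d}=-\varepsilon^\perp_j$ for $j\le d$. Define

$$
\varepsilon^\circ=\xi w/c+\varepsilon^\perp+\sigma N_1,\qquad \varepsilon=\varepsilon^\circ+\sigma N_2,\qquad z=c\xi .
$$

Given $(g,w)$, the pair $(z,\varepsilon^\circ)$ is jointly normal, with

$$
\varepsilon_j^\circ\sim\mathrm N(0,1-\sigma^2),\qquad \operatorname{cov}(z,\varepsilon_j^\circ)=w_j. \tag{4}
$$

The noise is large along $w$ and small along $g$. Part (b) of the next lemma links the two directions and will allow the cycle to close.

**Lemma 1.**

(a) The pairs $(g^\circ,w^\circ)$ and $(-g^\circ,w^\circ)$ have the same law.

(b) For every smooth bounded $\chi$ with bounded gradient, $\mathrm E\{w\,(w^\circ)'\nabla\chi(g^\circ)\}=\mathrm E\{g\,\chi(g^\circ)\}$.

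(c) As $\sigma\to0$, $\nu/\mathrm Ec^2\to\Lambda_m$ and $\mathrm E(g'\varepsilon)^2\to0$.

### 4.2 The Six Models

Define $t>0$ by

$$
t^2=\frac{6k(1-\sigma)\log P}{nI_\sigma},\qquad I_\sigma=4\,\mathrm Ec^2+\sigma^2\nu. \tag{5}
$$

Then $nt^4\to0$. Let $\zeta\sim\mathrm N(0,1)$. For $p$ modulo 6, define $\rho_p$ and $\alpha_p$ by Table 1.

Table 1. The six phases

| $p$ | $\rho_p$ | $\alpha_p$ |
|---|---|---|
| 0 | $t(g+\zeta w)+2t^2zw$ | $0$ |
| 1 | $t(g-\zeta w)$ | $(\zeta+tz)w$ |
| 2 | $t(g-\zeta w)$ | $0$ |
| 3 | $-t(g+\zeta w)+2t^2zw$ | $0$ |
| 4 | $-t(g-\zeta w)$ | $(-\zeta+tz)w$ |
| 5 | $-t(g-\zeta w)$ | $0$ |

The substitution $(g,\zeta)\mapsto(-g,-\zeta)$ preserves the joint law and exchanges $p$ with $p+3$. With $F\sim\mathrm N_m(0,I)$, put

$$
Y^*=F/\sigma+\varepsilon,\qquad \mu_p=F/\sigma-\rho_p,\qquad f_p=\mu_p-2t\alpha_p .
$$

Direct substitution gives

$$
\mu_p-f_{p+1}=\begin{cases}0,&p=0,1,3,4,\\ 2t(-g+tzw),&p=2,\\ 2t(g+tzw),&p=5.\end{cases} \tag{6}
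$$

Give each cluster a phase $\tau$, uniform modulo 6, and a stratum $h$, uniform on $\{1,\dots,k\}$. For $l=1,\dots,k$, let $G_{p,l}\sim\mathrm N_m(0,I)$, and let $\bar G_p$ be the average over $l$. Define the columns

$$
U_{p,l}=f_{p+\tau}/k+G_{p,l}-\bar G_p,\qquad A_{p,l}=1(h=l)\,\alpha_{p+\tau}.
$$

They satisfy

$$
\sum_lU_{p,l}=f_{p+\tau},\qquad \sum_l(U_{p,l}+2tA_{p,l})=\mu_{p+\tau}. \tag{7}
$$

A pair of columns $(U,A)$ defines a *unit*. If $q\ge2$, the unit is one predictor, consisting of $U$, $A$ and $q-2$ fresh standard normal columns. If $q=1$, it is the two predictors $U+A$ and $U-A$. Model $p$ consists of the $k$ units $(U_{p,l},A_{p,l})$. Because $\tau$ is uniform, the joint law of $Y^*$ and the six models is invariant under $p\mapsto p+1$.

### 4.3 The Hard Distribution

Put $L=\lfloor P/(12k)\rfloor$. For $l\le k$ and $v\le L$, take $\zeta_{l,v}\sim\mathrm N(0,1)$ and define the decoy column

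$$
\tilde A_{l,v}=1(h=l)\,1(\tau\in\{0,3\})\,\zeta_{l,v}\,w .
$$

The design $X$ consists of model 0, the $kL$ units $(U_{1,l},\tilde A_{l,v})$, and independent standard normal columns for the remaining predictors. Model 0 will be the true model $T$, with mean $X\theta_0=\mu_\tau$ as in (7). A *rival* is a model made of one unit $(U_{1,l},\tilde A_{l,v})$ for each $l$.

The response $Y^*$ need not have exactly normal margins given $X$, but it can be corrected at negligible cost.

**Lemma 2.** There is a response $Y=\mu_\tau+e$ such that $(X,Y)$ satisfies Assumption 1 and the total variation distance between $n$ copies of $(X,Y)$ and $n$ copies of $(X,Y^*)$ tends to zero. Moreover, $e=\tilde e+\sigma N_2$ with $N_2$ independent of $(X,\tilde e)$, and $\mathrm E|e-\varepsilon|^4\to0$.

We take $Q_n$ to be the law of $(X,Y)$. Next, draw $v_1,\dots,v_k$ uniformly from $\{1,\dots,L\}$, once for the whole sample. The *planted sample* is obtained from $n$ copies of $(X,Y^*)$ by replacing each $\tilde A_{l,v_l}$ with $A_{1,l}$. In the planted sample, one of the rivals is model 1.

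**Lemma 3.** The total variation distance between the planted sample and $n$ copies of $(X,Y^*)$ tends to zero.

**Lemma 4.** Let $a<\Lambda_mk/K$ and $b>0$. If $\sigma$ is small enough, there is a constant $C$ such that $Q_n\in\mathcal P_n(a,b,C)$ for all large $n$.

The true effects in this example do not shrink. The coefficients of each true unit are $(1,2t,0,\dots,0)$ if $q\ge2$, and $1/2\pm t$ if $q=1$. The difficulty comes from rivals that approach the true mean as the model space grows, which is the situation that motivates (1).

## 5. CONCLUDING REMARKS

The standardized composite KL distance describes the contrast between two models, and a score test can use it because it sees both. An information criterion sees one model at a time. In the setting studied here, it must therefore pay for nearly the largest variance inflation that the cluster size allows, even when the relevant contrast is almost free of noise.

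Theorem 1 uses dependence that varies with the covariates. It makes no claim about a model with one fixed correlation matrix. It also does not cover scores that use columns outside the candidate model, or searches restricted to a data-dependent path. Theorem 3 shows that using outside columns can remove the obstruction.

Three constants remain undetermined. For fixed $m$, there is a gap between $\Lambda_m$ and $m$. For $q=1$, there is a further factor $K/\lfloor K/2\rfloor\le3$. We have not tried to optimize the error probability $1/6$.

## APPENDIX

### A.1 Proof of Lemma 1

Replacing $(u,g_0)$ with $(-u,-g_0)$ changes the sign of $g^\circ$ and leaves $w^\circ$ unchanged. This proves (a).

For (b), note that $\mathrm E\{w^\circ(w^\circ)'\mid u,g_0\}=I-uu'+\sigma^2I$. The divergence theorem on the sphere gives $\mathrm E\{(I-uu')\nabla\psi(u)\}=(d-1)\mathrm E\{u\psi(u)\}$ for smooth $\psi$. Taking $\psi(u)=\chi\{(d-1)^{1/2}u+\sigma g_0\}$, we obtain

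$$
\mathrm E\{(I-uu')\nabla\chi(g^\circ)\}=\mathrm E\{(d-1)^{1/2}u\,\chi(g^\circ)\}.
$$

Gaussian integration by parts gives $\sigma^2\mathrm E\nabla\chi(g^\circ)=\mathrm E\{\sigma g_0\chi(g^\circ)\}$. Adding the two identities and stacking coordinates proves (b).

The first limit in (c) follows from bounded convergence. Since $g'\varepsilon^\perp=0$ and $u'\omega=0$,

$$
\mathrm E(g'\varepsilon)^2=\mathrm E(g'w/c)^2+2\sigma^2\nu,\qquad
g'w/c=2(\sigma/c)\{(d-1)^{1/2}u'\tilde S+g_0'w^\circ\}.
$$

Here $\sigma/c\le1$, and $\sigma/c\to0$ almost surely because $\omega\ne0$ almost surely. Dominated convergence gives the second limit. ∎

### A.2 Proof of Lemma 2

Condition on $\tau$. By the symmetry of Table 1, it suffices to treat $\tau=0,1,5$. Put $R_t=\varepsilon^\circ+\rho_\tau$, so that $Y^*=\mu_\tau+R_t+\sigma N_2$. Define

$$
B_t=\begin{cases}(\mu_0,\ w),&\tau=0,\\ (\mu_1,\ w,\ \zeta+tz),&\tau=1,\\ (\mu_5,\ g^\circ+tzw^\circ),&\tau=5.\end{cases}
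$$

By (6), $X$ is a function of $B_t$ and of variables independent of $(B_t,R_t,N_2)$. It therefore suffices to make the margins normal given $B_t$. We treat $t$ as a free parameter near zero. By (4), $R_{0,j}\sim\mathrm N(0,1-\sigma^2)$ independently of $B_0$.

*Step 1: The margins are correct to first order.* Let $\chi$ and $\psi$ be smooth and bounded, with bounded derivatives, and suppose that $\mathrm E\psi(\varepsilon_j^\circ)=0$. Put $\bar\psi=\mathrm E\dot\psi(\varepsilon_j^\circ)$, where $\dot\psi$ is the derivative. Given $(g,w,\zeta,F)$, the variables $\psi(\varepsilon_j^\circ)$, $\dot\psi(\varepsilon_j^\circ)$ and $z\psi(\varepsilon_j^\circ)$ have means $0$, $\bar\psi$ and $w_j\bar\psi$, by (4).

Differentiate $\mathrm E\{\chi(B_t)\psi(R_{t,j})\}$ at $t=0$. The derivative of $\mu_\tau$ is a function of $(g,w,\zeta)$, so it contributes nothing. The remaining terms equal $\bar\psi$ times

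$$
\begin{aligned}
&\mathrm E\{(g_j+\zeta w_j)\chi\}, &&\tau=0,\\
&\mathrm E\{w_j\,\partial_\zeta\chi+(g_j-\zeta w_j)\chi\}, &&\tau=1,\\
&\mathrm E\{w_j(w^\circ)'\nabla_{g^\circ}\chi-(g_j-\zeta w_j)\chi\}, &&\tau=5,
\end{aligned}
$$

with $\chi$ evaluated at $B_0$. The first expression vanishes by Lemma 1(a) and $\mathrm E\zeta=0$. The second vanishes by Lemma 1(a) and Gaussian integration by parts in $\zeta$. The third vanishes by Lemma 1(b) and $\mathrm E\zeta=0$.

*Step 2: The margins have KL error $O(t^4)$.* Let $\Gamma=(F,N_0,N_1,g_0,\zeta,\xi)$. The pair $(B_t,R_t)$ is obtained from the formulas for $(B_0,R_0)$ by making the following substitutions simultaneously:

- $F\mapsto F-\sigma\rho_\tau$ and $N_1\mapsto N_1+\rho_\tau/\sigma$;
- $\zeta\mapsto\zeta+tz$, if $\tau=1$;
- $g_0\mapsto g_0+tzw^\circ/\sigma$, if $\tau=5$.

Given $(u,S,\tilde S)$, this is an affine map of the standard normal vector $\Gamma$. Its coefficients are polynomials in $t$ with bounded coefficients, and it is the identity at $t=0$. Hence $(B_t,R_t)$ has the law of $(B_0,R_0)$ under a change of measure with density

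$$
J_t=\exp(tM+t^2M_t),\qquad |M|+|M_t|=O(1+|\Gamma|^2),
$$

where $M$ does not depend on $t$. For small $t$, it follows that $J_t=1+tM+O(t^2)$ in $L^4$ and that $1/J_t$ is bounded in $L^2$.

Step 1 says that $\mathrm E\{M\chi(B_0)\psi(R_{0,j})\}=0$ for all centered $\psi$. Since $B_0$ and $R_{0,j}$ are independent, this implies $\mathrm E(M\mid B_0,R_{0,j})=\mathrm E(M\mid B_0)$. Put $J^{(1)}=\mathrm E(J_t\mid B_0,R_{0,j})$ and $J^{(2)}=\mathrm E(J_t\mid B_0)$. Then $J^{(1)}-J^{(2)}=O(t^2)$ in $L^4$, and $1/J^{(2)}$ is bounded in $L^2$ by Jensen's inequality. The mean KL divergence of the law of $R_{t,j}$ given $B_t$ from $\mathrm N(0,1-\sigma^2)$ is therefore

$$
\mathrm E\Big\{J^{(1)}\log\frac{J^{(1)}}{J^{(2)}}\Big\}\le\mathrm E\frac{(J^{(1)}-J^{(2)})^2}{J^{(2)}}=O(t^4).
$$

*Step 3: Exact correction.* We use the one-dimensional transportation inequality of Talagrand (1996). If the increasing map $\Psi$ carries an absolutely continuous law $\mathcal L$ to $\mathrm N(0,\beta^2)$, then

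$$
\int\{\Psi(r)-r\}^2\,d\mathcal L(r)\le2\beta^2\,\mathrm{KL}\{\mathcal L\,\|\,\mathrm N(0,\beta^2)\}.
$$

Apply this map to each $R_{t,j}$, conditionally on $B_t$ and with $\beta^2=1-\sigma^2$. Call the result $\tilde e_j$. Then $\tilde e_j$ is $\mathrm N(0,1-\sigma^2)$ given $B_t$, and $\mathrm E|\tilde e-R_t|^2=O(t^4)$.

Put $e=\tilde e+\sigma N_2$. Assumption 1 now holds. Given all variables other than $N_2$, both $Y$ and $Y^*$ are normal with covariance $\sigma^2I$, and their means differ by $\tilde e-R_t$. The KL divergence between the two samples is thus $O(nt^4)\to0$, and Pinsker's inequality applies.

Finally, $\mathrm E|e-\varepsilon|^2=O(t^2)$ and $\mathrm E|e-\varepsilon|^6=O(1)$. The Cauchy–Schwarz inequality gives $\mathrm E|e-\varepsilon|^4\to0$. ∎

### A.3 Proof of Lemma 3

Planting in position $l$ affects only clusters with $h=l$ and $\tau\in\{0,3\}$. This event has probability $1/(3k)$. Consider $\tau=0$; the case $\tau=3$ is symmetric. The planted multiplier is $\zeta^*=\zeta+tc\xi$. Put

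$$
\xi_1=\xi+c(t\zeta+2t^2z),\qquad F_1=F-\sigma(t\zeta+2t^2z)w .
$$

Then

$$
f_0=f_1=\mu_0=F_1/\sigma-tg,\qquad Y^*-\mu_0=\xi_1w/c+tg+\varepsilon^\perp+\sigma(N_1+N_2).
$$

Apart from $\zeta^*$, the data therefore depend on $(\zeta,\xi,F)$ only through $(\xi_1,F_1)$. Let $\Xi$ consist of $\xi_1$, $F_1$ and all the underlying variables other than $\zeta$, $\xi$, $F$ and the decoy multipliers.

Given $w$, the vector $(\zeta^*,\xi_1,F_1)$ is centered normal. We have $\operatorname{var}\zeta^*=1+O(t^2)$, the covariance matrix of $(\xi_1,F_1)$ is $I+O(t^2)$, and

$$
\operatorname{cov}(\zeta^*,\xi_1)=2tc+O(t^3),\qquad \operatorname{cov}(\zeta^*,F_1)=-\sigma tw+O(t^3).
$$

Hence the law of $\zeta^*$ given $\Xi$ is normal with variance $1+O(t^2)$, and its mean has second moment $t^2I_\sigma+O(t^4)$. Its log density ratio with respect to $\mathrm N(0,1)$, evaluated at $\zeta^*$, has mean $t^2I_\sigma/2+O(t^4)$ and second moment $O(t^2)$.

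Let $\ell$ be the product of these density ratios over the affected clusters. Under planting, $\log\ell$ has mean $(1-\sigma)\log P+o(1)$, by (5), and variance $O(\log P)$. Chebyshev's inequality shows that the planted probability $\epsilon_n$ of the event $\ell>L^{1-\sigma/2}$ tends to zero.

We finish with the usual soft-covering argument (Wyner 1975; Han and Verdú 1993). Condition on $\Xi$ in the clusters with $\tau\in\{0,3\}$, and on all variables in the other clusters. The $L$ multiplier vectors in position $l$ then have likelihood ratio $L^{-1}\sum_v\ell_v$, where $\ell_v$ is $\ell$ evaluated at the $v$th vector. Without planting, the $\ell_v$ are conditionally independent with mean one. Split each at the level $L^{1-\sigma/2}$. Bounding the lower part by its variance and the upper part by its mean gives

$$
\mathrm E\Big|L^{-1}\sum_v\ell_v-1\Big|\le L^{-\sigma/4}+2\epsilon_n\to0 .
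$$

The $k$ positions involve disjoint sets of clusters and are conditionally independent. Summing over $l$ proves the lemma. ∎

### A.4 Proof of Lemma 4

Assumption 1 was established in Lemma 2. Call the columns $U_{0,l}$, $U_{1,l}$, $A_{0,l}$, $\tilde A_{l,v}$ and the independent normal columns *elementary*. Each is a polynomial in $t$ with sub-Gaussian coefficients. Up to relabeling, sets of at most $2K$ predictors come in a bounded number of types, so all the estimates below are uniform.

At $t=0$ we have $U_{p,l}=F/(\sigma k)+G_{p,l}-\bar G_p$. The other elementary columns are then nonzero, and they are orthogonal in $\|\cdot\|_H$ to each other and to the $U_{p,l}$. Up to scale, the only linear relation at $t=0$ is

$$
\sum_lU_{0,l}=\sum_lU_{1,l}. \tag{A.1}
$$

Put $\delta=\mu_\tau-\sum_lU_{1,l}$. By (6) and (7),

$$
\delta/t=2g\{1(\tau=5)-1(\tau=2)\}+2tzw\,1(\tau\in\{2,5\}). \tag{A.2}
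$$

The limit of $\delta/t$ is nonzero and is orthogonal to every elementary column at $t=0$.

*Assumption 2.* Replace $U_{1,1}$ with $\delta/t$ in the list of elementary columns. For $t>0$ this does not change their span. Any bounded number of the new columns are uniformly sub-Gaussian and have a nonsingular limiting Gram matrix. This gives the first part of Assumption 2. The independent term $\sigma N_2$ in $e$ gives $\|x\|_V^2\ge\sigma^2\|x\|_H^2$, which is the second part.

*Models that contain no rival.* A combination of predictors can have a nonzero coefficient on $U_{p,l}$, and zero coefficients on all the $A$ and $\tilde A$ columns, only if it uses a complete unit built on $U_{p,l}$. A model contains at most $k$ complete units, so it cannot express (A.1). Every linear relation among its columns at $t=0$ therefore holds for all $t$. Consequently $\mathcal X_s$ has a basis of columns with a nonsingular limiting Gram matrix.

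It follows that $\|\delta_s\|_H$ converges to the distance from $F/\sigma$ to the span of $s$ at $t=0$. By the same observation about units, this distance is zero only if $s$ contains $T$ or a rival. For every other $s$, $D_s$ is of order $n$ and $\operatorname{var}\lambda_s=O(n)$. Assumption 3 holds for such $s$ when $n$ is large.

*Under-fitting models that contain a rival.* Here $\sum_lU_{1,l}\in\mathcal X_s$, so $\delta_s$ is $\delta$ minus its projection on $\mathcal X_s$. By (A.2), $\delta$ has inner product $O(t^2)$ with each column. Hence $\delta_s=\delta+O(t^2)$ in $L^4$. Using (2), (5) and Lemma 2, we obtain

$$
D_s\sim\tfrac23nt^2\nu=\frac{4(1-\sigma)\nu}{I_\sigma}\,k\log P,\qquad
\operatorname{var}\lambda_s\sim\tfrac43nt^2\,\mathrm E(g'\varepsilon)^2 .
$$

Thus $Z_s^2\sim D_s\nu/\{2\mathrm E(g'\varepsilon)^2\}$. By Lemma 1(c), as $\sigma\to0$ the factor $4(1-\sigma)\nu/I_\sigma$ tends to $\Lambda_m$, and $\nu/\mathrm E(g'\varepsilon)^2$ tends to infinity. A sufficiently small fixed $\sigma$ therefore gives Assumption 3. ∎

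### A.5 Proof of Theorem 1

Choose $\sigma$ as in Lemma 4. For each $p$ modulo 6 and each $l\le k$, reserve $L$ disjoint slots of predictor labels, each large enough for one unit. This uses at most $12kL\le P$ labels.

Generate $n$ copies of $Y^*$ together with all six models. Place unit $l$ of model $p$ in a uniformly chosen slot among those reserved for $(p,l)$. Fix a criterion, and let $\mathrm{IC}_p$ be the score that it gives to model $p$ with these labels, using the same auxiliary randomization for all six. This score is well defined because it does not depend on any other column.

The six inequalities $\mathrm{IC}_p<\mathrm{IC}_{p+1}$ cannot all hold. Hence, for some $p$,

$$
\Pr(\mathrm{IC}_{p+1}\le\mathrm{IC}_p)\ge1/6 .
$$

Keep models $p$ and $p+1$. Fill the other slots reserved for $p+1$ with decoy units, built as in Section 4.3 with $\tau+p$ in place of $\tau$ and $U_{p+1,l}$ in place of $U_{1,l}$. Fill all remaining predictors with independent normal columns. By cyclic invariance, the result is a relabeled planted sample in which model $p$ is $T$ and model $p+1$ is a rival. The event $\{\min_{s\in S_-}\mathrm{IC}(s)\le\mathrm{IC}(T)\}$ thus has probability at least $1/6$.

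Fix a placement of model $p$ for which this remains true. By Lemmas 2 and 3, the same event has probability at least $1/6-o(1)$ under the corresponding $Q_n^\pi$. The $o(1)$ term is a total variation distance and does not depend on the criterion. ∎

### A.6 Proofs of Theorems 2 and 3

Write $\mathbb P_n$ for the sample average over clusters, $r_n=(\log P/n)^{1/2}$, and $n_s=|s\setminus T|$. Fix a small $\eta>0$. There is a constant $C_1$ such that, with probability tending to one uniformly over the class, all $|s|\le2K$ and all $x,y\in\mathcal X_s$ satisfy

$$
|\mathbb P_nx'y-\mathrm Ex'y|\le C_1r_n\|x\|_H\|y\|_H, \tag{A.3}
$$

$$
|\mathbb P_nx'e|\le(2n_s+\eta)^{1/2}r_n\|x\|_V, \tag{A.4}
$$

$$
|\mathbb P_n(x'e)^2-\|x\|_V^2|\le\eta\|x\|_V^2,\qquad \mathbb P_n|x|^4\le C_1\|x\|_H^4. \tag{A.5}
$$

To verify these bounds, note that each $\mathcal X_s$ has dimension at most $2qK$. For (A.3), apply Bernstein's inequality in an orthonormal basis and take a union bound over $s$.

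For (A.4), Assumption 2 makes $x'e/\|x\|_V$ uniformly subexponential with variance one. For fixed $x$, Bernstein's inequality shows that the level $(2n_s+\eta/2)^{1/2}r_n\|x\|_V$ is exceeded with probability at most $2P^{-n_s-\eta/4+o(1)}$. Apply this on a sufficiently fine net of the unit sphere, whose size does not depend on $n$. A union bound completes the argument, because at most $2^KP^j$ sets have $n_s=j$.

For (A.5), expand in an orthonormal basis. The resulting averages have summands with bounded moments of every order. By the Marcinkiewicz–Zygmund and Markov inequalities, a fixed deviation has probability smaller than any power of $1/n$. This suffices because $P=O(n^\kappa)$.

We now work on this event. For a model $s$, the vector $y_s=X(\hat\theta_s-\theta_{s,0})$ is the empirical projection of $e+\delta_s$ on $\mathcal X_s$. Thus $\mathbb P_n|y_s|^2=\mathbb P_ny_s'(e+\delta_s)$. Since $\delta_s$ is orthogonal to $\mathcal X_s$, (2), (A.3) and (A.4) give

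$$
\max\{\|y_s\|_H,(\mathbb P_n|y_s|^2)^{1/2}\}\le\{1+o(1)\}r_n\big[\{m(2n_s+\eta)\}^{1/2}+C_1\|\delta_s\|_H\big]. \tag{A.6}
$$

For $s\in S_-$, Assumption 3 and (2) give

$$
2(bK)^{1/2}r_n\|\delta_s\|_V\le\|\delta_s\|_H^2. \tag{A.7}
$$

*Proof of Theorem 2.* We have $-2\,\mathrm{cl}(\hat\theta_T)\le n\mathbb P_n|e|^2$ and $-2\,\mathrm{cl}(\hat\theta_s)=n\mathbb P_n|e+\delta_s|^2-n\mathbb P_n|y_s|^2$. Put $\beta=1-\{(2K+\eta)/(bK)\}^{1/2}$. By (A.3), (A.4), (A.6) and (A.7),

$$
2\,\mathrm{cl}(\hat\theta_T)-2\,\mathrm{cl}(\hat\theta_s)\ge2D_s\{\beta-o(1)\}-(1+\eta)m(2n_s+\eta)\log P .
$$

This also holds when $s\supseteq T$, where $D_s=0$. In all cases $D_s\ge a|T\setminus s|\log P$. Adding the penalties yields

$$
\frac{\mathrm{IC}(s)-\mathrm{IC}(T)}{2\log P}\ge|T\setminus s|\{a\beta-\gamma-o(1)\}+n_s\{\gamma-(1+\eta)m\}-\frac{(1+\eta)m\eta}2 .
$$

If $s\ne T$, then $|T\setminus s|+n_s\ge1$. The right side is therefore positive for small $\eta$ and large $n$. ∎

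*Proof of Theorem 3.* First take $s=T$, so that $\hat e_T=e-y_T$. By (A.6), $\|y_T\|_H\le\{1+o(1)\}(m\eta)^{1/2}r_n$. For $x\in\mathcal X_{T\cup s'}$, the bounds (A.3)–(A.5) and Assumption 2 give

$$
|\mathbb P_nx'\hat e_T|\le\{(2K+\eta)^{1/2}+2(Cm\eta)^{1/2}\}r_n\|x\|_V,\qquad
\mathbb P_n(x'\hat e_T)^2\ge\{1-\eta-o(1)\}\|x\|_V^2 .
$$

Hence $W(T)\le2\gamma K\log P$ when $\eta$ is small.

Now let $s\in S_-$, and take $s'=T$ and $x=\delta_s$. By (A.7) and Assumption 2, $r_n=O(\|\delta_s\|_H)$. Then (A.6) gives $\|y_s\|_H=O(\|\delta_s\|_H)$, and (A.3) gives $\mathbb P_n\delta_s'y_s=o(\|\delta_s\|_H^2)$. Since $\hat e_s=e+\delta_s-y_s$,

$$
\mathbb P_n\delta_s'\hat e_s\ge\|\delta_s\|_H^2\Big\{1-\Big(\frac{2K+\eta}{4bK}\Big)^{1/2}-o(1)\Big\}.
$$

By (A.5) and (A.7),

$$
\{\mathbb P_n(\delta_s'\hat e_s)^2\}^{1/2}\le(1+\eta)^{1/2}\|\delta_s\|_V+O(\|\delta_s\|_H^2)\le\|\delta_s\|_H^2\,\frac{(1+\eta)^{1/2}+o(1)}{2(bK)^{1/2}r_n}.
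$$

Consequently,

$$
\Big\{\frac{W(s)}{\log P}\Big\}^{1/2}\ge\frac{2(bK)^{1/2}-(2K+\eta)^{1/2}}{(1+\eta)^{1/2}}-o(1).
$$

For small $\eta$ this exceeds $(2\gamma K)^{1/2}$, by the condition on $b$. Thus $T$ is accepted and every accepted model contains $T$, so the rule selects $T$. ∎

### A.7 Proofs of the Corollaries

Corollary 1 follows from Theorems 1 and 2, because $\mathcal P_n(a,b,C)$ is closed under relabeling.

For Corollary 2, fix $a\in(0,\Lambda_mk/K)$ and note that $(1+2^{1/2})^2/2<3$. Both $D_s$ and $Z_s^2$ are proportional to the number of clusters. Part (a) follows by applying Theorem 1 with $b=3/\phi$ and applying Theorem 3 to the subsample.

For part (b), apply Theorems 1 and 3 for each integer $b\ge3$. Choose an increasing sequence $n(b)$ such that, for $n\ge n(b)$ and the corresponding laws, the infimum in Theorem 1 is at least $1/6-1/b$ and the testing rule has error probability at most $1/b$. Use the laws for $b$ when $n(b)\le n<n(b+1)$. Then $\min_{s\in S_-}Z_s^2/\log P\to\infty$. When $P\asymp n^\kappa$, this is the first condition in (1). The constant in Assumption 2 grows along this sequence. ∎

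## REFERENCES

Andrews, D. W. K. (1999), "Consistent Moment Selection Procedures for Generalized Method of Moments Estimation," *Econometrica*, 67, 543–563.

Chen, J., and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection With Large Model Spaces," *Biometrika*, 95, 759–771.

Demirkaya, E., Feng, Y., Basu, P., and Lv, J. (2022), "Large-Scale Model Selection in Misspecified Generalized Linear Models," *Biometrika*, 109, 123–136; arXiv:1803.07418.

Dimitriadis, T., Fissler, T., and Ziegel, J. (2020), "The Efficiency Gap," arXiv:2010.14146.

Foster, D. P., and George, E. I. (1994), "The Risk Inflation Criterion for Multiple Regression," *The Annals of Statistics*, 22, 1947–1975.

Gao, X., and Carroll, R. J. (2017), "Data Integration With High Dimensionality," *Biometrika*, 104, 251–272; arXiv:1610.00667.

Gao, X., and Song, P. X.-K. (2010), "Composite Likelihood Bayesian Information Criteria for Model Selection in High-Dimensional Data," *Journal of the American Statistical Association*, 105, 1531–1540.

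Guo, Y., Zhu, Z., and Fan, J. (2020), "Best Subset Selection Is Robust Against Design Dependence," arXiv:2007.01478.

Han, T. S., and Verdú, S. (1993), "Approximation Theory of Output Statistics," *IEEE Transactions on Information Theory*, 39, 752–772.

Kleinberg, J., and Raghu, M. (2015), "Team Performance With Test Scores," arXiv:1506.00147.

Li, B., and McCullagh, P. (1994), "Potential Functions and Conservative Estimating Functions," *The Annals of Statistics*, 22, 340–356.

Lindsay, B. (1988), "Composite Likelihood Methods," in *Statistical Inference From Stochastic Processes*, ed. N. U. Prabhu, Providence, RI: American Mathematical Society, pp. 221–239.

Lv, J., and Liu, J. S. (2014), "Model Selection Principles in Misspecified Models," *Journal of the Royal Statistical Society, Ser. B*, 76, 141–167.

Ng, C. T., and Joe, H. (2014), "Model Comparison With Composite Likelihood Information Criteria," *Bernoulli*, 20, 1738–1764.

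Rotnitzky, A., and Jewell, N. P. (1990), "Hypothesis Testing of Regression Parameters in Semiparametric Generalized Linear Models for Cluster Correlated Data," *Biometrika*, 77, 485–497.

Roy, S., Tewari, A., and Zhu, Z. (2023), "Understanding Best Subset Selection: A Tale of Two C(omplex)ities," arXiv:2301.06259.

Talagrand, M. (1996), "Transportation Cost for Gaussian and Other Product Measures," *Geometric and Functional Analysis*, 6, 587–600.

Varin, C., and Vidoni, P. (2005), "A Note on Composite Likelihood Inference and Model Selection," *Biometrika*, 92, 519–528.

Wyner, A. D. (1975), "The Common Information of Two Dependent Random Variables," *IEEE Transactions on Information Theory*, 21, 163–179.
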